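# The Randomized Kaczmarz Method Tolerates Only Linear Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mismatched adjoint is often obtained by applying a fixed rule, such as thresholding, to each row of the system matrix. This paper determines all rules for which the randomized Kaczmarz method converges for every consistent system. We show, without any regularity assumption, that in dimension $n\ge3$ such a rule has to be linear. Every nonlinear rule fails almost surely on some system with at most three equations, for all choices of the probabilities. A linear rule works precisely if its numerical range lies in a sector of half-angle less than $45^\circ$. Finally, we show that a small mismatch at distance $\delta$ from the linear rules destroys convergence in expectation on three equations with condition number $O(\delta^{-1}\log n)$, and that the logarithm cannot be removed.

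## 1 Introduction

Let $Ax=b$ be a consistent linear system whose matrix $A\in\mathbb R^{m\times n}$ has the rows $a_i^T$. The randomized Kaczmarz method with mismatched adjoint (RKMA) of Lorenz, Rose and Schöpfer [10] uses a second matrix $V$ with rows $v_i^T$. In each step it draws an index $i$, independently and with probability $p_i>0$, and sets
$$x_{k+1}=x_k-\frac{\langle a_i,x_k\rangle-b_i}{\langle a_i,v_i\rangle}\,v_i. \tag{1}$$
Pairs with $V\ne A$ are common in tomography, where they are known to endanger convergence [3, 16]. The convergence conditions in [10] are eigenvalue conditions, and they have to be verified for each $A$, $V$ and $p$.

In several experiments of [10], the matrix $V$ arises from $A$ by deleting small entries. Here $v_i$ is computed from $a_i$ alone, by a procedure that is fixed before the system is known. The same holds if one rounds the entries, keeps only their signs, or applies an image filter to each backprojected ray. This suggests a question: *Which of these procedures can be used on every system?*

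By a *rule* we mean any map $a\mapsto v(a)\in\mathbb R^n$ with $\langle a,v(a)\rangle\neq0$, defined on a subset of $\mathbb R^n\setminus\{0\}$ that meets every line through the origin. We consider systems with rows in this set and take $v_i=v(a_i)$. A rule need not be homogeneous, continuous or measurable.

We call the rule *linear* if there is a matrix $H$ such that $v(a)$ is always a multiple of $Ha$. Then $\langle a,Ha\rangle\ne0$ for $a\ne0$, so we may assume that the symmetric part $H_s$ of $H$ is positive definite. The *angle* $\theta$ of the rule is given by
$$\tan\theta=\tau:=\|H_s^{-1/2}(H-H_s)H_s^{-1/2}\|.$$
It is the half-angle of the smallest sector around the positive real axis that contains the numerical range of $H$.

We show that for $n\ge3$ the answer consists exactly of the linear rules with $\theta<45^\circ$ (Theorem 4.3). Sufficiency is proved in Section 2. The main work, in Sections 3 and 4, is to exclude all nonlinear rules. Section 5 determines how ill-conditioned a system has to be before a small nonlinearity causes failure (Theorem 5.3).

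## 2 Linear rules

For $V=A$ linear convergence was proved in [15], and the case of symmetric $H$ is contained in [6]. For nonsymmetric $H$ we work with the second moment matrix of the error, as was done for $V=A$ in [1].

We replace $x$ by $H_s^{-1/2}x$ and $a_i$ by $H_s^{1/2}a_i$, and rescale the equations. This leads to the *normalized situation*
$$H=I+K,\qquad K^T=-K,\qquad \|K\|=\tau,\qquad \|a_i\|=1.$$
One step multiplies the error by $P_i=I-Ha_ia_i^T$. We put
$$\Sigma=\sum_ip_ia_ia_i^T,\qquad \mathcal T(X)=\sum_ip_iP_iXP_i^T,\qquad B=H^{-1},$$
and use the Frobenius inner product for matrices. We begin with an estimate for one step.

**Lemma 2.1.** *If $\tau<1$, then every symmetric matrix $X$ satisfies*
$$\langle X,\,B(X-\mathcal T(X))B^T\rangle\ge(1-\tau^2)\,\lambda_{\min}(\Sigma)\,\|BX\|_F^2 .$$

*Proof.* We have $BP_i=B-a_ia_i^T$. With $y=Xa_i$ this gives
$$\langle X,B(X-P_iXP_i^T)B^T\rangle=2\langle y,By\rangle-\langle a_i,y\rangle^2 .$$
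Since $K$ is skew-symmetric, $\langle y,By\rangle=\langle HBy,By\rangle=\|By\|^2$. Moreover, $\langle a_i,y\rangle^2\le\|y\|^2\le(1+\tau^2)\|By\|^2$. So the right hand side is at least $(1-\tau^2)\|BXa_i\|^2$. The claim follows from $\sum_ip_i\|BXa_i\|^2=\operatorname{trace}(BX\Sigma XB^T)$. ∎

**Theorem 2.2.** *Let $v_i=Ha_i$ with $\theta<45^\circ$, and let $\mu$ be the smallest positive eigenvalue of $H_sA^TDA$, where $D=\operatorname{Diag}(p_i/\langle a_i,Ha_i\rangle)$. Then, for every starting point, RKMA converges almost surely to a solution $\hat x$, and*
$$\limsup_{k\to\infty}\big(\mathbb E\|x_k-\hat x\|^2\big)^{1/k}\le1-(1-\tan^2\theta)\,\mu .$$

*Proof.* We pass to the normalized situation, in which $\mu$ is the smallest eigenvalue of $\Sigma$ on $W=\operatorname{rg}A^T$. Since $HW\cap W^\perp=\{0\}$, there is exactly one solution $\hat x$ in $x_0+HW$. All errors lie in $HW$, and the orthogonal projection $\Pi$ onto $W$ is injective there. The projected errors follow the same recursion with $\Pi H|_W$ in place of $H$, and this map has angle at most $\theta$. Hence we may assume $W=\mathbb R^n$.

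The second moment matrices of the errors satisfy $X_{k+1}=\mathcal T(X_k)$. As $\mathcal T$ preserves the cone of positive semidefinite matrices, its spectral radius $\rho$ on the symmetric matrices is an eigenvalue with a positive semidefinite eigenvector $X$ [2, Chapter 1]. Lemma 2.1 gives
$$(1-\rho)\langle X,BXB^T\rangle\ge(1-\tau^2)\mu\|BX\|_F^2 .$$
Since $B$ is normal, $0\le\langle X,BXB^T\rangle\le\|B^TX\|_F\|XB^T\|_F=\|BX\|_F^2$. Thus $1-\rho\ge(1-\tau^2)\mu$. The expected squared errors are then summable, which gives almost sure convergence. ∎

**Remark 2.3 (Relation to known conditions).** For $H=I$ and $p_i\propto\|a_i\|^2$ we recover the rate of [15]. The mean square condition of [10] does not give Theorem 2.2. In the normalized situation it requires $H\Sigma+\Sigma H^T$ to be positive definite, and for $A=I\in\mathbb R^{2\times2}$ this fails once $\tau|p_1-p_2|\ge2\sqrt{p_1p_2}$. For $A=I$ the recursion is also that of the residuals of the randomized Gauss–Seidel method, which is analyzed in [5] for Hermitian positive definite and for generalized diagonally dominant matrices.

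## 3 Systems with two or three equations

Now we collect the ways in which RKMA can fail. We take the right hand side to be zero, so that the letter $b$ is free for other use. The residuals $r_k=Ax_k$ satisfy
$$r_{k+1}=r_k-(r_k)_i\,Ge_i,\qquad G=(g_{ij}),\quad g_{ij}=\frac{\langle a_i,v_j\rangle}{\langle a_j,v_j\rangle}. \tag{2}$$
If the rows of $A$ are linearly independent, every $r_0$ can occur. We call such a matrix *bad* if there is an $r_0$ such that, for every choice of the probabilities, $\liminf_k\|r_k\|>0$ almost surely.

**Lemma 3.1.** *A matrix with independent rows is bad if $\det G=0$, or if $m=2$ and $|g_{12}g_{21}|\ge1$.*

*Proof.* In the first case take $r_0\notin\operatorname{rg}G$ and note that $r_k\in r_0+\operatorname{rg}G$. In the second case take $r_0=e_1$. Apart from repetitions, the residuals are $e_1,\ -g_{21}e_2,\ g_{12}g_{21}e_1,\dots$, and these stay away from zero. ∎

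If $\det G<0$, the expected residual can grow. In general this does not decide the fate of a typical run. The next lemma shows that it does so near suitable singular matrices, with a neighborhood that is independent of the probabilities.

**Lemma 3.2.** *Let $G_0$ be a singular $3\times3$ matrix with unit diagonal whose entries satisfy*
$$|g_{ij}g_{ji}|<1,\qquad|g_{ij}g_{jl}g_{li}|<1\qquad\text{for distinct }i,j,l. \tag{3}$$
*If $G$ has unit diagonal, is close enough to $G_0$ and satisfies $\det G<0$, then there is an $r_0$ such that, for every choice of the probabilities, $\|r_k\|$ in (2) grows exponentially almost surely.*

*Proof.* Let $\epsilon=-\det G$. All constants below depend only on $G_0$. The adjugate of $G_0$ has rank one, and its diagonal is positive by (3). After a conjugation with a diagonal matrix of signs, all its entries are positive. So the entries of $N=\operatorname{adj}G$ lie between two positive constants.

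Put $\eta=\epsilon/N_{21}$ and $G'=G+\eta e_1e_2^T$. This matrix is singular, has unit diagonal and is close to $G_0$. Hence there are vectors $z,y$, with entries between two positive constants, such that $G'z=0$, $y^TG'=0$ and $z_2=1$. We write $r_k=Gc_k$, so that $c_{k+1}=c_k-(r_k)_ie_i$, and start at $c_0=z$.

*Step 1: A bound for all index sequences.* We claim that $c_k$ is positive and
$$\|r_k\|\le C\epsilon\min_j(c_k)_j. \tag{4}$$
Repeating an index has no effect, so we may assume that consecutive indices differ.

The matrix $Q_i=I-G'e_ie_i^T$ maps the plane $y^\perp$ into the line spanned by $w_i=e_j/y_j-e_l/y_l$, where $\{i,j,l\}=\{1,2,3\}$. Comparing $i$-th entries shows that $Q_jw_i=\pm g'_{ij}(y_i/y_j)w_j$. A walk on three vertices without loops splits into cycles of length two or three and a path of length at most two. By (3), there is therefore a constant $\beta\in(0,1)$ such that a product of $L$ matrices $Q_i$ without immediate repetition has norm at most $C\beta^L$ on $y^\perp$.

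Let $\sigma_k=(c_k)_2$ and $r_k'=G'c_k=r_k+\eta\sigma_ke_1$. Then $r_0'=0$, and $r'_{k+1}-Q_ir'_k$ is a vector in $y^\perp$ of norm $O(\epsilon|\sigma_k|)$. Thus
$$\|r'_k\|\le C_0\epsilon\sum_{l<k}\beta^{k-l}|\sigma_l|,\qquad|\sigma_{k+1}-\sigma_k|\le\|r'_k\| .$$
Set $C_1=C_0\sum_{j\ge1}\beta^{j/2}$, and let $\epsilon$ be so small that $1-C_1\epsilon\ge\sqrt\beta$. We obtain by induction that $\sigma_k>0$ and $\|r_k'\|\le C_1\epsilon\sigma_k$. Indeed, if this holds for all $l<k$, the second inequality gives $0<\sigma_l\le\beta^{-(k-l)/2}\sigma_k$, and we insert this into the first.

The vector $c_k-\sigma_kz$ has second entry zero and is mapped to $r_k'$ by $G'$. The principal submatrix of $G'$ with indices $1,3$ has a bounded inverse. Hence $c_k=\sigma_k(z+O(\epsilon))$, and (4) follows.

*Step 2: Growth.* Let $P=\operatorname{Diag}(p_i)$. The matrix $-(PG)^{-1}=\epsilon^{-1}NP^{-1}$ is positive. Let $1/\gamma$ be its Perron root and $\ell>0$ its left Perron vector with $\sum_i\ell_i=1$. Then
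$$\ell^TPG=-\gamma\ell^T,\qquad p_i\ell_i=\frac\gamma\epsilon(\ell^TN)_i\le\frac{C\gamma}\epsilon .$$
For $s_k=\langle\ell,c_k\rangle$ we have $s_{k+1}=(1+\xi_k)s_k$ with $\xi_k=-\ell_i(r_k)_i/s_k$, and (4) gives $|\xi_k|\le C\epsilon\ell_i$. Conditionally on the previous indices,
$$\mathbb E\,\xi_k=\gamma,\qquad\mathbb E\,\xi_k^2\le C^2\epsilon^2\sum_ip_i\ell_i^2\le C'\epsilon\gamma .$$
We have $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$. So, once $\epsilon$ is below a constant, the conditional expectation of $\log(1+\xi_k)$ is at least $\gamma/2$. The strong law for bounded martingale differences yields $\liminf_k k^{-1}\log s_k\ge\gamma/2$ almost surely. Since $G$ is invertible, the claim follows. ∎

**Remark 3.3 (Thresholding).** Deleting the entries of magnitude below $0.5$, as in [10], gives for $0<t<\frac14$ the pair
$$A=\begin{pmatrix}1&-1&0\\0&1&-1\\-1&-2t&1+t\end{pmatrix},\qquad V=\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1+t\end{pmatrix}.$$
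Here $\det(AV^T)=-t^2$, and for $t=0$ all off-diagonal entries of $G$ equal $-\frac12$. Thus Lemma 3.2 applies for small $t$. The loss of a single, arbitrarily small entry causes a divergence that no choice of the probabilities can repair.

## 4 Nonlinear rules

The closest earlier result seems to be that of Sethares [13] on adaptive filters. He gave a generic counterexample to the stability of a large class of LMS algorithms that apply a nonlinear function to the data. We will treat arbitrary rules. As in classical characterizations of Euclidean space by projections, such as [8], the conclusion needs dimension at least three. In contrast to those results, we have no norm in which the projections are assumed to contract.

We show that each of the following properties forces a rule to be linear.

* **(D)** Every matrix with two or three independent rows has $\det G>0$.
* **(B)** No matrix with two or three independent rows is bad.

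Rescaling $a_i$ or $v_i$ does not change the iterates, and it changes $G$ at most by a diagonal similarity. So we select one point of the domain on each line through the origin, use its direction $v$ for the whole line, and normalize to $\langle a,v(a)\rangle=1$. It suffices to prove linearity for every such selection. Indeed, if two selections differ on one line only, their matrices have parallel values off this line, and hence everywhere.

By Lemma 3.1, either property implies that
$$\langle a,v(b)\rangle\langle b,v(a)\rangle<1\qquad\text{for independent }a,b, \tag{5}$$
and that $v$ maps independent pairs and triples to independent ones.

We use the local form of the fundamental theorem of projective geometry [14, Theorem 3]: *Let $U$ be a connected open subset of a real projective space of dimension at least two. A continuous injective map from $U$ into this space that takes collinear points to collinear points is induced by an invertible matrix.*

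**Lemma 4.1.** *Let $n\ge3$ and assume (D) or (B). If $v$ is bounded near $a_0\neq0$, then there is an invertible $H$ such that $v(a)$ is a multiple of $Ha$ for all $a$ near $a_0$.*

*Proof.* Take an affine hyperplane through $a_0$ that misses the origin. In it we choose an open ball $U$ around $a_0$ on which $\|v\|\le M$, with $M\operatorname{diam}U\le\frac12$. For $a,b\in U$ we then have $\langle a,v(b)\rangle=1+\langle a-b,v(b)\rangle\ge\frac12$.

*Step 1: The rule is continuous almost everywhere in $U$.* Expanding (5) gives
$$\langle a-b,v(a)-v(b)\rangle\ge-M^2\|a-b\|^2 .$$
Let $h$ be a direction in the hyperplane and $\varphi(a)=\langle h,v(a)+M^2a\rangle$. The inequality passes to cluster values. So for $s>0$ the upper limit of $\varphi$ at $a$ is at most its lower limit at $a+sh$, both taken in $U$. Hence each line with direction $h$ contains only countably many discontinuities of $\varphi$. The discontinuities form a Borel set, which is null by Fubini's theorem. We apply this to a basis of directions $h$. The remaining component of $v$ is determined by $\langle a,v(a)\rangle=1$.

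*Step 2: If $a_1,a_2,a_3\in U$ are distinct and collinear, and $v$ is continuous at one of them, then $v_1,v_2,v_3$ are dependent.* The associated matrix $G_0$ is singular and has positive entries. We first check (3), where only the products of three entries remain.

Parametrize the line as $a(t)$ and number the points so that their parameters satisfy $t_1<t_2<t_3$. The functions $f_j(t)=\langle a(t),v_j\rangle$ are affine and positive on $[t_1,t_3]$, so their quotients are monotone. By (5), $f_j/f_i$ is larger at $t_j$ than at $t_i$, and so it increases for $i<j$. Comparing $f_2/f_1$ at $t_1,t_3$, and $f_3/f_1$ at $t_1,t_2$, gives $g_{12}g_{31}\le g_{32}$ and $g_{13}g_{21}\le g_{23}$. Thus $g_{12}g_{23}g_{31}$ and $g_{13}g_{32}g_{21}$ are at most $g_{23}g_{32}<1$.

Now renumber so that $v$ is continuous at $a_3$. By our normalization, this also holds for perturbations that leave the hyperplane. Suppose that $v_1,v_2,v_3$ are independent. Choose $z\perp v_1,v_2$ with $\langle z,v_3\rangle=-1$, and replace $a_3$ by $a_3+\eta z$. The new matrix $G$ tends to $G_0$ as $\eta\to0$. Since $a_3\in\operatorname{span}(a_1,a_2)$, row operations give
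$$\det G=\eta\,\langle z,v(a_3+\eta z)\rangle\,(1-g_{12}g_{21})<0 \tag{6}$$
for small $\eta>0$. This contradicts (D), and by Lemma 3.2 it contradicts (B).

*Step 3: The rule is continuous at every $a\in U$.* By Step 1 and polar coordinates, there are two different lines through $a$ such that the $j$-th line contains two continuity points $b_j\ne c_j$ in $U\setminus\{a\}$. Write $c_j=b_j+s_j(a-b_j)$. For $a'$ near $a$, Step 2 shows that
$$v(a')\in\operatorname{span}\big(v(b_j),\,v(b_j+s_j(a'-b_j))\big).$$
So every cluster value of $v$ at $a$ lies in the two planes
$$\operatorname{span}(v(b_j),v(c_j))=\operatorname{span}(v(b_j),v(a)),\qquad j=1,2.$$
As $v(a),v(b_1),v(b_2)$ are independent, the cluster value is a multiple of $v(a)$. By the normalization it equals $v(a)$.

Now Step 2 applies to all collinear triples in $U$, and the theorem quoted above completes the proof. ∎

**Theorem 4.2.** *For $n\ge3$, each of (D) and (B) implies that the rule is linear.*

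*Proof.* Assume (B). Lemma 3.1 gives $|\langle a,v(b)\rangle\langle b,v(a)\rangle|\le1$ for all $a,b$. Hence $v$ is bounded near $a_0$ whenever there is a basis $b_1,\dots,b_n$ with $\langle a_0,v(b_j)\rangle\ne0$ for all $j$. This holds for some $a_0$. So by Lemma 4.1 the rule is induced by an invertible $H$ on some open set $O\neq\emptyset$.

For an arbitrary $a_0\ne0$, the set $\{b\in O:\langle a_0,Hb\rangle\ne0\}$ is open and nonempty, so it contains a basis. Thus Lemma 4.1 applies at every point. Two projective maps that agree on an open set are equal, and projective space is connected. So one matrix works everywhere.

Now assume (D), and fix an affine hyperplane that misses the origin. By Baire's theorem, some set $\{b:\|v(b)\|\le M\}$ is dense in a ball $U$ of this hyperplane, and we may assume $M\operatorname{diam}U\le\frac12$. For $a\in U$ and $b\in U$ in this set we have $\langle a,v(b)\rangle\ge\frac12$, so (5) gives $\langle b-a,v(a)\rangle\le1$. By density this holds for all $b\in U$. Hence $v$ is bounded on the concentric ball of half the radius, and Lemma 4.1 again provides $O$ and $H$.

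Let $a\ne0$ be arbitrary, let $b\in O$ be independent of $a$, and choose $s\ne0$ with $b+sa\in O$. The computation (6) applies to $a$, $b$, $b+sa$ and shows that $v(a)\in\operatorname{span}(Ha,Hb)$. Two choices of $b$ that give different planes show that $v(a)$ is a multiple of $Ha$. ∎

Together with Section 2 we obtain the classification. We include convergence of the expected iterates, which is the other notion studied in [10], and the cyclic order of the rows.

**Theorem 4.3.** *Let $n\ge3$ and let $v$ be any rule.*

1. *If $v$ is linear with $\theta<45^\circ$, then RKMA converges to a solution, almost surely and linearly in mean square, for all consistent systems, starting points and probabilities. For every other rule there is a bad matrix with two or three rows.*
2. *The expected iterates converge to a solution for all consistent systems, starting points and probabilities if and only if $v$ is linear with $\theta<60^\circ$.*
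3. *With the rows in cyclic order, (1) converges to a solution for all consistent systems and starting points if and only if $v$ is linear with $\theta=0$.*

*Proof.* Let $v$ be nonlinear. By Theorem 4.2 there is a bad matrix, and there is a matrix with independent rows and $\det G\le0$. For the latter, one random step multiplies the expected residual by $I-G\operatorname{Diag}(p_i)$. One cyclic sweep multiplies the residual by $I-GT^{-1}$, where $T$ is the lower triangular part of $G$, including its unit diagonal. A real matrix with nonpositive determinant has a nonpositive real eigenvalue. So both iteration matrices have a real eigenvalue of at least one, and convergence fails.

Now let $v$ be linear and normalized. If $\tau>0$, there is an invariant plane on which $K$ is $\tau$ times a rotation by $90^\circ$. Two orthonormal rows in this plane give $g_{12}=-g_{21}=\pm\tau$. Theorem 2.2 and Lemma 3.1 now prove the first claim.

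For these two rows and $p_1=p_2=\frac12$, the eigenvalues of $I-\frac12G$ have modulus $1/(2\cos\theta)$. So $\theta<60^\circ$ is necessary in the second claim. For sufficiency we may assume, as in Theorem 2.2, that $\Sigma$ is invertible. Then $H\Sigma$ is similar to $\Sigma^{1/2}H\Sigma^{1/2}$, so its eigenvalues $\zeta$ are nonzero, satisfy $|\arg\zeta|\le\theta$, and sum to one. The real ones lie in $(0,1]$. The others come in conjugate pairs, so that $\operatorname{Re}\zeta\le\frac12$ and
$$|\zeta|^2<4(\operatorname{Re}\zeta)^2\le2\operatorname{Re}\zeta .$$
In both cases $|1-\zeta|<1$.

For $\theta=0$ the third claim is the convergence of the classical Kaczmarz method. For $\tau>0$ we work in the invariant plane and write $a^\perp$ for $a$ rotated by $90^\circ$. There $P_i=a_i^\perp(v_i^\perp)^T$, and hence
$$P_{i_k}\cdots P_{i_1}=g_{i_1i_2}\cdots g_{i_{k-1}i_k}\;a_{i_k}^\perp(v_{i_1}^\perp)^T. \tag{7}$$
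Take $m$ unit rows, each obtained from the previous one by a rotation through $\pi/m$. For one of the two senses of rotation, every factor in (7) has modulus $\cos(\pi/m)+\tau\sin(\pi/m)$. This exceeds one for large $m$. ∎

**Remark 4.4 (Stepsizes and orderings).** Relaxation does not save a nonlinear rule. With stepsizes $\omega_i>0$ the expected residual is multiplied by $I-G\operatorname{Diag}(p_i\omega_i)$, and the same determinant argument applies. Gaps between mean square and worst case stability, like the one between the first and third claim, are familiar for adaptive filters [12].

**Remark 4.5 (The plane).** The assumption $n\ge3$ is needed. For $n=2$, formula (7) holds for every rule. By the law of large numbers, the exponential rate of the product is $\frac12\sum_{i,j}p_ip_j\log|g_{ij}g_{ji}|$. So RKMA converges almost surely for all consistent systems if and only if $|g_{12}g_{21}|<1$ for all pairs of independent rows. By Hölder's inequality, the nonlinear rule that cubes both entries has this property.

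## 5 Conditioning of the counterexamples

The counterexamples of Section 4 may be almost singular. Some ill-conditioning is unavoidable, since for a fixed $A$ of full rank the conditions of [10] hold whenever $V$ is close enough to $A$. We now show that the relevant quantity is the distance of the rule from the linear rules, which can be much smaller than the distance of $V$ from $A$.

In this section the direction of $v$ is constant on lines, and we scale the rule so that
$$v(a)=a+u(a),\qquad u(a)\perp a,\qquad u(sa)=su(a)\quad(s\in\mathbb R).$$
Its *mismatch* $d$ and its *nonlinearity* $\delta\le d$ are
$$d=\sup_{\|a\|=1}\|u(a)\|,\qquad\delta=\inf_{H\text{ invertible}}\ \sup_{a\ne0}\ \sin\angle(v(a),Ha).$$
Rows are scaled to unit length, and $\kappa(A)=\|A\|_F/\sigma_{\min}(A)$ is the scaled condition number used in [15]. All constants, including those in $O(\cdot)$, are absolute.

We will use the following fact about a linear map $M$:
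$$\text{if }|\langle x,Ma\rangle|\le\eta\text{ for all orthonormal }x,a,\text{ then }\|M-\lambda I\|\le2\eta\text{ for some }\lambda. \tag{8}$$
Indeed, the skew part of $M$ has norm at most $\eta$, and the extreme eigenvalues of the symmetric part differ by at most $2\eta$.

The first lemma is a stable version of the rigidity in dimension three.

**Lemma 5.1.** *There is a $d_0>0$ with the following property. Let $f$ be a rule on $\mathbb R^3$ with mismatch at most $d\le d_0$, and let $\epsilon>0$. Suppose that $\det(f(a),f(b),f(c))>0$ for all unit vectors with $\det(a,b,c)\ge\epsilon$. Then there is a matrix $H=I+O(d)$ with $\sin\angle(f(a),Ha)=O(\epsilon)$ for all $a\ne0$.*

*Proof.* Put $\eta=\epsilon+d^2$. We show that for $\epsilon\le d/10$ there is a matrix $L=O(d)$ such that the rule $(I+L)^{-1}f$ has mismatch $O(\eta)$. The new rule again satisfies the determinant hypothesis. For small $d_0$, the bound on the mismatch is halved as long as it exceeds a constant multiple of $\epsilon$. So we can repeat the step finitely often and take for $H$ the product of the matrices $I+L$. Write $f(a)=a+u(a)$.

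*Step 1: Unit vectors with $h=\|a-a'\|\le d/2$ satisfy $u(a)-u(a')=O(\eta+h)$.* First let $a,b$ be unit vectors with $d/2\le\|a-b\|\le2d$. Let $x$ and $x'$ be the unit vectors in the directions of $a\times b$ and $f(a)\times f(b)$. The latter product is nonzero by hypothesis. Put $s=\epsilon/\|a\times b\|\le\frac12$.

For each unit vector $c_0\perp x$, the vector $c=sx+\sqrt{1-s^2}\,c_0$ has $\det(a,b,c)=\epsilon$. Hence $\langle x',f(c)\rangle>0$, and so $\langle x',c\rangle>-d$. As $c_0$ is arbitrary, $x=\pm x'+O(d+\epsilon/d)$. The vector $f(a)-f(b)$ is orthogonal to $x'$ and has norm $O(d)$. Therefore
$$\langle x,u(a)-u(b)\rangle=\langle x,f(a)-f(b)\rangle=O(\eta). \tag{9}$$

Given $a,a'$ and a unit vector $x\perp a$, choose a unit vector $b\perp x$ with $\|a-b\|=d$. The unit normal of $a',b$ is $\pm x+O(h/d)$. Applying (9) to both pairs gives $\langle x,u(a)-u(a')\rangle=O(\eta+h)$. The component along $a$ is $\langle a'-a,u(a')\rangle=O(h)$.

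*Step 2: Approximate additivity.* Let $a,b$ be orthonormal, let $x=a\times b$, and let $c=\alpha a+\beta b$ be a unit vector. For $c_\pm=\sqrt{1-\epsilon^2}\,c\pm\epsilon x$, the two numbers $\det(f(a),f(b),f(c_\pm))$ have opposite signs. By Step 1 we get $\det(f(a),f(b),f(c))=O(\eta)$. This determinant equals $\langle x,u(c)-\alpha u(a)-\beta u(b)\rangle+O(d^2)$. So on the unit circle of $x^\perp$, the function $\langle x,u(\cdot)\rangle$ is within $O(\eta)$ of a linear function. Consequently, for all $a,b$ and all $x\perp a,b$,
$$|\langle x,u(a+b)-u(a)-u(b)\rangle|\le C\eta\|x\|(\|a\|+\|b\|). \tag{10}$$

*Step 3: Construction of $L$.* Let $\mathbf 1=(1,1,1)$. Choose $L_{ij}=u(e_j)_i$ for $i\ne j$, and choose the diagonal so that $L\mathbf 1=u(\mathbf 1)$. Then $L=O(d)$. The map $\tilde u=u-L$ satisfies (10), vanishes at $\mathbf 1$, and maps each $e_j$ to a multiple of $e_j$. We write $\approx$ for equality up to $O(\eta)$, and put for $|s|,|t|\le2$
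$$\psi_1(s,t)=\langle(1,0,-s),\tilde u(s,t,1)\rangle,\qquad\psi_2(s,t)=\langle(0,1,-t),\tilde u(s,t,1)\rangle .$$
Taking $b=te_2$ and $b=se_1$ in (10) shows that
$$\psi_1(s,t)\approx\psi_1(s,0)=:\psi(s),\qquad\psi_2(s,t)\approx\psi_2(0,t)=:\chi(t).$$
Moreover $\psi(0)=\chi(0)=0$ and $\psi(1)\approx0$.

The two representations $z=e_1+e_2=\mathbf 1-e_3$ and (10) show that $\tilde u(z)$ is within $O(\eta)$ of a multiple of $z$. Now (10) with $a=(s,0,1)$, $b=tz$ and $x=(1,-1,-s)$ gives
$$\psi(s+t)\approx\psi(s)+\chi(t)\qquad(|s|,|t|\le1).$$
For $s=0$ we get $\chi\approx\psi$, so $\psi$ is approximately additive.

We conclude with the doubling argument of Hyers [7]. Let $S=\sup_{[0,1]}|\psi|$, which is finite. For $t\in[0,1]$ we have $2\psi(t)\approx\psi(2t)$, and $\psi(2t)\approx\psi(2t-1)$ if $2t>1$. Hence $2S\le S+O(\eta)$. Since also $\psi(-t)\approx-\psi(t)$, both $\psi_1$ and $\psi_2$ are $O(\eta)$ on $[-1,1]^2$.

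The choice of $L$ is symmetric in the coordinates, so we may permute them. Thus, for every unit vector $a$, we have $\tilde u(a)=\lambda(a)a+O(\eta)$ with $\lambda(a)=O(d)$. This gives $(I+L)^{-1}f(a)=(1+\lambda(a))a+O(\eta)$, as required. ∎

The second lemma is known from Banach space theory. It combines the dyadic estimate of [4, 9] with the Gaussian argument behind Maurey's extension theorem [11]. We include a proof in the form we need.

**Lemma 5.2.** *Let $n\ge2$ and $Q>0$, and let $w:\mathbb R^n\to\mathbb R^n$ satisfy $w(sa)=sw(a)$ for $s\in\mathbb R$ and*
$$\|w(a+b)-w(a)-w(b)\|\le Q(\|a\|+\|b\|). \tag{11}$$
*Then there is a matrix $H$ with $\|w(a)-Ha\|=O(Q\log n)$ for all unit vectors $a$.*

*Proof.* Expansion in a basis shows that $w$ is bounded on the sphere. By (11), it varies by at most $2Q$ on sufficiently small subsets of the sphere. So after a change of size $O(Q)$ we may assume that $w$ is Borel measurable.

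By Helly's theorem in the space of matrices, it suffices to treat $N=n^2+1$ unit vectors $a_i$. By the minimax theorem, it suffices to bound $\min_H\sum_i\|w(x_i)-Hx_i\|^2$ for $x_i=\sqrt{\nu_i}\,a_i$, where $\nu$ is any probability vector.

Take independent standard Gaussians $\gamma_i$, and put $g=\sum_i\gamma_ix_i$ and $\Delta=w(g)-\sum_i\gamma_iw(x_i)$. For at most $2^j$ vectors we have
$$(\mathbb E\|\Delta\|^2)^{1/2}\le\sqrt2\,Q\,j\,\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$
This follows by induction from (11), because the variables $\Delta$ of two halves of the index set are independent and centered.

With $\Gamma=\sum_ix_ix_i^T$ we have $\mathbb E(\gamma_i\mid g)=\langle x_i,\Gamma^+g\rangle$. Thus $\mathbb E(\gamma_i\Delta)=Hx_i-w(x_i)$ for $H=\mathbb E(w(g)g^T)\Gamma^+$. Bessel's inequality gives
$$\sum_i\|w(x_i)-Hx_i\|^2\le\mathbb E\|\Delta\|^2=O(Q^2\log^2n).\qquad∎$$

**Theorem 5.3.** *There are absolute constants $d_0,c,C>0$ such that the following holds for $n\ge3$ and every rule with mismatch $d\le d_0$ and nonlinearity $\delta>0$.*

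1. *If $A$ has independent rows and $\kappa(A)\le c/\delta$, then RKMA converges linearly in mean square for all probabilities.*
2. *There is a matrix $A$ with three independent rows, $\kappa(A)\le C\delta^{-1}\log n$ and $\det G\le0$. For this matrix, no probabilities and no fixed positive stepsizes make the expected residual tend to zero from all starting points.*

*The logarithm is necessary. For all large $n$ there are rules with $\delta>0$ and arbitrarily small mismatch for which the conclusion of the first claim holds for every matrix with at most three independent rows and $\kappa(A)\le c\,\delta^{-1}\log n$.*

*Proof. First claim.* Choose $H$ with $\sin\angle(v(a),Ha)\le2\delta$ for all $a$. Then $\sin\angle(a,Ha)\le3d$, and by (8) we can scale $H$ so that $H=I+O(d)$. Rescale the $v_i$ so that $v_i=Ha_i+O(\delta)$. The matrix
$$H'=H+(V^T-HA^T)(A^T)^+ \tag{12}$$
satisfies $H'a_i=v_i$ and $\|H'-I\|=O(d+\delta\kappa(A))$. For small $d_0$ and $c$ this norm is at most $\frac12$. Then $H'$ has angle at most $30^\circ$, and Theorem 2.2 applies.

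*Second claim.* Suppose that $\det(AV^T)>0$ for all $A$ with three unit rows and $\det(AA^T)\ge\epsilon^2$. We show that $\delta=O(\epsilon\log n)$. This suffices, since such matrices have $\sigma_{\min}(A)\ge2\epsilon/3$, and the statement on stepsizes follows as in Remark 4.4.

Let $F$ be a three-dimensional subspace and $\Pi_F$ the orthogonal projection onto it. Lemma 5.1 applies to $\Pi_Fv$ on $F$. It gives a linear map $H_F=I+O(d)$ on $F$ such that, for unit vectors $a\in F$,
$$\Pi_Fv(a)=\frac{H_Fa}{q_F(a)}+O(\epsilon),\qquad q_F(a)=\langle a,H_Fa\rangle .$$

We have to make the factors $q_F$ consistent. Let $F$ and $F'$ share a plane, and let $M,M'$ be the compressions of $H_F,H_{F'}$ to it. For unit vectors $a$ in this plane,
$$M'^{-1}Ma=\frac{q_F(a)}{q_{F'}(a)}\,a+O(\epsilon).$$
By (8), the quotient $q_F/q_{F'}$ is constant on these vectors up to $O(\epsilon)$. Hence
$$\varrho(a,b)=\log q_F(a)-\log q_F(b)$$
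does not depend, up to $O(\epsilon)$, on the choice of $F\ni a,b$. We fix one such choice for each pair of lines, and we fix a unit vector $a_0$. Choosing $F\ni a,b,a_0$ shows that
$$\varrho(a,b)=\varrho(a,a_0)-\varrho(b,a_0)+O(\epsilon).$$

Put $w(a)=\exp(\varrho(a,a_0))\,v(a)$ for unit vectors and extend $w$ homogeneously. Then for every $F$ there is a number $\lambda_F$ with
$$\Pi_Fw(a)=\lambda_FH_Fa+O(\epsilon\|a\|)\qquad(a\in F).$$
Given $a,b$, we choose an $F$ that contains $a$, $b$ and $w(a+b)-w(a)-w(b)$. This yields (11) with $Q=O(\epsilon)$.

Lemma 5.2 now provides $H$ with $w(a)=Ha+O(\epsilon\log n)$ on the sphere, where $\|w(a)\|\ge\frac12$. If the error is below $\frac14$, then $H$ is invertible and $\delta=O(\epsilon\log n)$. Otherwise this bound is trivial.

*Sharpness.* Kalton and Peck [9] proved that
$$\Omega(a)=\Big(a_j\log\frac{\|a\|}{|a_j|}\Big)_{j=1}^n$$
satisfies (11) with a constant $Q$ that is independent of $n$. Here $a_j$ denotes the entries of $a$, and zero entries are mapped to zero. Separating the entries below $\|a\|/n$ shows that $\|\Omega(a)\|\le2\|a\|\log n$. We consider the rule with directions $a+t\Omega(a)$, where $t>0$ and $t\log n$ is small. Its mismatch is $O(t\log n)$.

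Let $A$ have at most three independent rows. Let $L$ be the linear map that agrees with $\Omega$ on an orthonormal basis of the row space and vanishes on its complement. Then $\|L\|=O(\log n)$, and (11) gives $v_i=(I+tL)a_i+O(t)$. By the construction (12), RKMA converges whenever $t\kappa(A)$ is below a small constant. So it remains to show that $t\log n=O(\delta)$ for large $n$.

Choose $H$ with $\sin\angle(v(a),Ha)\le\delta+t$, scaled by (8) so that $H=I+O(t\log n)$. After permuting coordinates, $H_{11}$ is its largest diagonal entry. Let
$$b=(0,\pm1,\dots,\pm1)/\sqrt{n-1},\qquad\Lambda=\tfrac12\log(n-1).$$
For unit vectors $a$ in the plane with basis $e_1,b$, we have $a+t\Omega(a)=M'a+O(t)$ with $M'=\operatorname{Diag}(1,1+t\Lambda)$. By (8), the compression of $H$ to this plane is within $O(\delta+t)$ of a multiple of $M'$. Hence
$$\langle b,Hb\rangle=(1+t\Lambda)H_{11}+O(\delta+t).$$
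The average of the left hand side over all signs is at most $H_{11}$, and $H_{11}\ge\frac12$. Thus $t\Lambda=O(\delta+t)$, which proves the claim for large $n$. ∎

## 6 Conclusion

We determined the rules for forming a mismatched adjoint that can be used on all consistent systems. In dimension at least three they are linear. The critical angle is $0^\circ$ for the cyclic order, $45^\circ$ for almost sure and mean square convergence, and $60^\circ$ for convergence in expectation. The success of thresholding or rounding therefore always depends on the matrices to which they are applied. For small mismatch, the first failure on a system with independent rows occurs at a condition number between constant multiples of $\delta^{-1}$ and $\delta^{-1}\log n$.

Our results concern rules that see one row at a time and have to work for rows in all directions. Backprojectors that use neighboring rays, or that only have to serve one scanning geometry, are not covered, and their classification remains open.
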